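# Rank, Regeneration, and the Convergence Rate of Predictive States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive state conditions on an infinite past, while an observer holds a finite one. We bound the resulting error in total variation over the entire future. It decays exponentially whenever the predictive states span a finite-dimensional space, and so for every finite hidden Markov model and generalized hidden Markov model. For a hidden chain on a general state space, under any discrete measurement and broad classes of continuous ones, the error inherits the chain's mixing rate: exponential mixing gives exponential convergence, and a power law gives the same power. The hidden state need never be learned or forgotten. The power is sharp, and no mixing rate of the observed process alone implies any rate of convergence.

## I. Introduction

Every forecast is made from a finite record. Computational mechanics describes the ideal that such forecasts approach: the *predictive state*, or distribution of the future given the whole past [1]. Inference methods built on this idea [2, 3] must work with the last $\ell$ observations instead. Their usefulness depends on how quickly the difference disappears as $\ell$ grows.

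Loomis and Crutchfield [4] studied this convergence in the weak topology and asked for its rate. They treated Markov processes, sofic processes, renewal processes, and hidden Markov models (HMMs) whose mixed-state dynamic contracts. They expected exponential convergence for generalized hidden Markov models (GHMMs) as well, but left that case open.

Known exponential rates come from showing that the observer's belief about the hidden state forgets its initial value. For finite models, this has been done under positivity [5], unifilarity [6], and path-mergeability [7]. For quantum sources it has been done under a purification condition [8, 9]. On general state spaces, rates are known under local Doeblin and recurrence conditions [10, 11], and forgetting without a rate is known for strictly positive observation densities [12].

That approach cannot work in general, since even a finite ergodic model may never forget [13]. Information-theoretic bounds avoid the difficulty, but give only order $1/\ell$ for the average one-step logarithmic loss [14]. To our knowledge, exponential convergence has remained open even for the entropy estimates of an unrestricted finite HMM.

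The following shows that predictions converge rapidly whether or not the hidden state is forgotten. We first settle the finite-dimensional case, including all GHMMs (Theorem 1). We then prove the central result: if a process regenerates at unobserved times, its error is controlled by the probability of seeing too few regenerations (Theorem 2). This transfers the mixing rate of a hidden Markov source to its predictive states (Theorem 3). Last, examples show that the transferred power law is sharp and that mixing of the observations cannot replace mixing of the source (Theorem 4).

## II. Assumptions and preliminaries

### A. Conditioning error

Let $X=(X_t)_{t\in\mathbb Z}$ be stationary, with values in a standard Borel space $\mathcal X$. Write $X_I$ for the observations at times in $I$, and $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$ for probability measures. Constants $C,c>0$ depend on the process and may change between lines.

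Fix a version $\epsilon[p]$ of the law of the future given the past $p$. We write $pw$ for the past $p$ extended by the word $w$. The *conditioning error* is

$$
\theta(\ell):=\mathbb E\,\big\|\epsilon[X_{\le0}]-\eta_\ell\big\|,\qquad
\eta_\ell:=\Pr\big(X_{>0}\in\cdot\mid X_{(-\ell,0]}\big).
$$

It controls the other usual notions of error:

- The distance induced by any kernel bounded by $1$, including those of Ref. [4], is at most $2\|\cdot\|$.
- If $\theta(\ell)\le Ce^{-c\ell}$, then $\sum_\ell e^{c\ell/2}\|\epsilon[X_{\le0}]-\eta_\ell\|$ has finite mean. Convergence is then exponential for almost every past.
- For finite $\mathcal X$, the continuity bound for entropy and Jensen's inequality give

$$
0\le H\big[X_1\mid X_{(-\ell,0]}\big]-h_\mu\le\theta(\ell)\log|\mathcal X|+H_2(\theta(\ell)),\tag{1}
$$

where $h_\mu$ is the entropy rate and $H_2$ is the binary entropy function.

Unlike weak convergence, $\theta(\ell)\to0$ is not automatic. Take $X_t=U_t-U_{t-1}$ with $U_t$ independent standard Gaussians. The past and the future each determine $U_0$, by averaging partial sums. Given a finite window, however, $U_0$ has a density. So $\theta(\ell)=1$ for every $\ell$.

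### B. Conditional dependence and replicas

For random variables $U,V,W$, let

$$
\beta(U;V\mid W):=\mathbb E\,\big\|\Pr(V\in\cdot\mid U,W)-\Pr(V\in\cdot\mid W)\big\|.
$$

Thus $\theta(\ell)=\beta(X_{\le0};X_{>\ell}\mid X_{(0,\ell]})$.

Two copies of a random system are *replicas over $W$* if they share $W$ and are conditionally independent given it. Primes mark the second copy. Then

$$
\beta(U;V\mid W)=\big\|\mathrm{law}(U,W,V)-\mathrm{law}(U,W,V')\big\|.\tag{2}
$$

It follows that $\beta$ is symmetric in $U,V$ and cannot increase when either is replaced by a function of itself. The triangle inequality then gives

$$
\beta(U;V\mid W)\le\beta(A;V\mid W)+\beta(U;V\mid A,W),\tag{3}
$$

$$
\beta(U;V\mid f(U),W)\le2\beta(U;V\mid W).\tag{4}
$$

## III. Finite-dimensional predictive states

**Theorem 1.** *If the predictive states of a stationary process lie almost surely in a finite-dimensional space of signed measures, then $\theta(\ell)\le Ce^{-c\ell}$.*

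The proof uses a submultiplicative average of exterior squares, a device from the theory of quantum trajectories [8, 9]. There, a purification hypothesis makes the average tend to zero. We work on the span of the predictive states themselves, where martingale convergence does this with no further hypothesis.

**Proof.** Write $\epsilon=\epsilon[X_{\le0}]$ and $\bar\epsilon=\mathbb E\epsilon$. Let $\mathbb V$ be the space of measures $\mathbb E[\phi\,\epsilon]$, with $\phi$ a bounded function of the past. It is finite-dimensional. A linear functional that vanishes on $\mathbb V$ vanishes on $\epsilon$ almost surely, so $\epsilon\in\mathbb V$ almost surely. The bounded $\mathbb V$-valued martingale $\eta_\ell$ converges to $\epsilon$, and hence $\theta(\ell)\to0$. If $\dim\mathbb V=1$ then $\theta=0$, so assume $\dim\mathbb V\ge2$.

For $B\subseteq\mathcal X$, define $\mathbf T_Bv=v(B\times\cdot)$. This maps $\mathbb E[\phi\,\epsilon]$ to $\mathbb E[\phi\,1_B(X_1)\,\epsilon[X_{\le1}]]$, which lies in $\mathbb V$ by stationarity. So $B\mapsto\mathbf T_B$ is a matrix-valued measure, absolutely continuous with respect to the law $\lambda$ of $X_1$. Let $\mathbf T_x$ be its density, and put $\mathbf T_w=\mathbf T_{x_\ell}\cdots\mathbf T_{x_1}$ for $w=x_1\dots x_\ell$. Checking on rectangles gives

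$$
v(dw,df)=\lambda^\ell(dw)\,(\mathbf T_wv)(df),\qquad v\in\mathbb V.\tag{5}
$$

Let $|v|$ be the total variation norm of $v$ and $m(v)$ its signed mass. Then $\|\mathbf A\|_*:=\mathbb E|\mathbf A\epsilon|$ is a norm on the operators of $\mathbb V$. By Eq. (5), $\mathbf T_w\epsilon$ is a positive measure almost everywhere. So, for almost every $w$,

$$
\|\mathbf T_w\|_*=m(\mathbf T_w\bar\epsilon)=:p(w),
$$

which is the probability density of $w$.

Define the rank-one operator $\mathbf R_wv=m(\mathbf T_wv)\,\mathbf T_w\bar\epsilon/p(w)$, with $\mathbf R_w=0$ where $p(w)=0$. After observing $w$, the predictions with and without the earlier past are the normalizations of $\mathbf T_w\epsilon$ and $\mathbf T_w\bar\epsilon$. Therefore

$$
2\theta(\ell)=\int\|\mathbf T_w-\mathbf R_w\|_*\,\lambda^\ell(dw).
$$

Fix an inner product on $\mathbb V$, and let $\sigma_1(w)\ge\sigma_2(w)$ be the two largest singular values of $\mathbf T_w$. By equivalence of norms, $\sigma_1(w)$ is comparable to $p(w)$, and $\sigma_2(w)\le C\|\mathbf T_w-\mathbf R_w\|_*$. Conversely,

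$$
p(w)(\mathbf T_w-\mathbf R_w)v=m(\mathbf T_w\bar\epsilon)\,\mathbf T_wv-m(\mathbf T_wv)\,\mathbf T_w\bar\epsilon
$$

is a fixed linear function of $\mathbf T_w\bar\epsilon\wedge\mathbf T_wv$. Its norm is at most $C\sigma_1\sigma_2|v|$, so $\|\mathbf T_w-\mathbf R_w\|_*\le C\sigma_2(w)$. None of these constants depends on $\ell$.

Now set

$$
\Xi_\ell:=\int\|\wedge^2\mathbf T_w\|^{1/2}\lambda^\ell(dw)=\int\sqrt{\sigma_1\sigma_2}\,d\lambda^\ell.
$$

The comparisons above and the Cauchy–Schwarz inequality give

$$
\theta(\ell)/C\le\Xi_\ell\le C\sqrt{\theta(\ell)}.
$$

So $\Xi_\ell$ is bounded and tends to zero. Since $\Xi_{\ell+k}\le\Xi_\ell\Xi_k$, it decays exponentially, and so does $\theta$. ∎

## IV. Regenerative processes

### A. Overview

Without finite dimension, norms are no longer equivalent and rates need not be exponential. Regeneration supplies the missing structure.

Let $S\subseteq\mathbb Z$ be an almost surely nonempty random set, with $(X,S)$ stationary. Put

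$$
\mathsf L_t=(X_{\le t},\,S\cap(-\infty,t)),\qquad\mathsf R_t=(X_{>t},\,S\cap(t,\infty)).
$$

We call $S$ a set of *cuts* if $\mathsf L_t$ and $\mathsf R_t$ are independent given the event $t\in S$. The observer does not see $S$. Let $s=\Pr(0\in S)>0$ and

$$
\Lambda(n):=\Pr\Big(|S\cap[0,n)|<\tfrac34sn\Big).
$$

**Theorem 2.** *For every stationary process with a set of cuts, on any standard Borel alphabet,*

$$
\theta(\ell)\le C\,\Lambda(\lfloor\ell/3\rfloor)+Ce^{-c\ell}.
$$

Two replicas that share a cut can exchange their futures. Couplings of conditional hidden paths are also used in Refs. [7, 10, 11], under hypotheses that force the paths to meet. Here two replicas may never share a cut.

We therefore argue in two stages. Replicas that have *already* shared a cut soon share another. Arbitrary replicas soon become compatible with a common observed past, and their predictions can be compared through that past.

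We use three consequences of the definition.

**(R1)** Given cuts at $t_1<\dots<t_k$, the $k+1$ pieces of $(X,S)$ that they separate are independent. Up to translation, the law of each bounded piece depends only on its length. This follows by induction on $k$.

**(R2)** Let $T_1<T_2<\cdots$ be the nonnegative cuts. The *cycles* $X_{(T_i,T_{i+1}]}$ are independent and identically distributed, and their length $\tau$ has mean $1/s$.

**(R3)** Let $A_t=\min\{i\ge0:t+i\in S\}$, and call $Y_t=X_{(t,t+A_t]}$ the *residual word*. Given $Y_t$, the variable $\mathsf L_t$ is independent of $(X_{>t},S\cap[t,\infty))$.

To check (R3), condition on $A_t=i$. The variables $\mathsf L_{t+i}$ and $\mathsf R_{t+i}$ remain independent. The first determines $(\mathsf L_t,Y_t)$, while the second and $Y_t$ determine $(X_{>t},S\cap[t,\infty))$.

### B. Residual words

For a residual word $y$ and $k\ge1$, define

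$$
K_y=\Pr(X_{\le0}\in\cdot\mid Y_0=y),\qquad K^k_y=\Pr(X_{\le0}\in\cdot\,,\,-k\in S\mid Y_0=y).
$$

The *overlap* $\omega(y,y')$ is the mass of the minimum $K_y\wedge K_{y'}$. We write $y\sim y'$ if $K_y^k\wedge K_{y'}^k\ne0$ for some $k$. Informally, positive overlap says that the two words can follow the same past, and $y\sim y'$ says that they can do so with a common cut. Both notions are measurable, since two kernels on a standard Borel space have jointly measurable densities with respect to their sum.

**Proposition 1.** *Couple two copies of $(X,S)$ in any way such that $X_{\le n}=X'_{\le n}$, where $0\le n\le\infty$. Almost surely on $\{A_0,A_0'\le n\}$:*

1. *$\omega(Y_0,Y_0')>0$;*
2. *if $S\cap S'$ has a negative element, then $Y_0\sim Y_0'$.*

**Proof.** Fix $k\ge1$ and finite $i,i'\le n$. Let $p=X_{\le0}$ and $w=X_{(0,\max(i,i')]}$, and let $y,y'$ be the prefixes of $w$ of lengths $i,i'$. Consider the law of $(p,w)$ restricted to $\{A_0=i,\ A_0'=i',\ -k\in S\cap S'\}$. By (R3), it is bounded by both

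$$
\Pr(dw,A_0=i)\,K_y^k(dp)\quad\text{and}\quad\Pr(dw,A_0=i')\,K_{y'}^k(dp).
$$

On the set of $w$ with $K_y^k\wedge K_{y'}^k=0$, these two measures are mutually singular, so that set receives no mass. Taking the countable union over $i,i',k$ proves the second claim. The first follows in the same way, using $K$ and omitting the cut at $-k$. ∎

**Proposition 2.** *For replicas over the whole sequence $X$, almost surely $Y_0\sim Y_0'$ implies that $S\cap S'$ has a nonnegative element.*

**Proof.** Fix $i,i',k$. Let $f=X_{>0}$, with prefixes $y,y'$ of lengths $i,i'$. Suppose that

$$
E=\big\{A_0=i,\ A_0'=i',\ K_y^k\wedge K_{y'}^k\ne0,\ S\cap S'\cap[0,\infty)=\emptyset\big\}
$$

has positive probability. We will attach a past containing a common cut, and so produce a last common cut.

By (R3), the law of $S\cap[0,\infty)$ given $X$, the negative cuts, and $A_0=i$ depends only on $i$ and $f$. Let $\psi(f)$ be the probability that independent samples of these laws, for $i$ and $i'$, are disjoint. Let $\rho$ be the law of $f$ restricted to $E$. Then $\psi>0$ holds $\rho$-almost everywhere, and

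$$
\nu(dp,df):=\rho(df)\,(K_y^k\wedge K_{y'}^k)(dp)
$$

is a nonzero measure.

Put $u_j(X)=\Pr(-k\in S,\ A_0=j\mid X)$. Since $\rho(df)\le\Pr(df,A_0=i)$, property (R3) gives $\nu(dX)\le u_i(X)\Pr(dX)$. The same holds for $i'$. Thus $u_iu_{i'}\psi>0$ on a set of positive probability, and

$$
0<\mathbb E[u_iu_{i'}\psi]\le\Pr\big(-k\in S\cap S',\ S\cap S'\cap[0,\infty)=\emptyset\big).
$$

But $S\cap S'$ is a stationary random set, so it almost surely has no largest element. This is a contradiction. ∎

### C. Good times

These propositions concern pairs of replicas and infinite records. To obtain a rate, we convert them into a finite-window condition on a *single* copy.

For an integer $N$, the *frame* $F$ of the block $[0,N)$ is the pair $(a,b)$ of its first and last cuts. It is empty if the block has no cut. A nonempty frame and the observations determine the residual word $y=X_{(0,a]}$.

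By (R1), given $F=(a,b)$ and $X_{(a,b]}$, the set $S\cap[a,b]$ is independent of all other observations and of the cuts outside $(a,b)$. Fix a version of its conditional law, and call a sample from it a *filling* of the frame. Given their frames and observations, disjoint blocks are filled independently.

**Proposition 3.** *There are integers $N\le M$ and a measurable set $G$ of pairs $(x,\varphi)$, with $x\in\mathcal X^{(-M,M]}$ and $\varphi$ a nonempty frame, such that*

$$
\Pr\big((X_{(-M,M]},F)\in G\big)\ge0.96.
$$

*Moreover, whenever $(x,\varphi)$ and $(x,\varphi')$ lie in $G$, with residual words $y$ and $y'$:*

1. *$\omega(y,y')\ge1/N$;*
2. *if $y\sim y'$, independent fillings of $\varphi$ and $\varphi'$ share a cut with probability at least $1/2$.*

**Proof.** For nonempty frames, define $q_N(x,\varphi,\varphi')$ to be $1$ if $\omega(y,y')<1/N$. Otherwise let it be $1\{y\sim y'\}$ times the probability that independent fillings are disjoint. Set $q_N=0$ if either frame is empty. For replicas over $X$, Propositions 1 and 2 give

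$$
\mathbb E\,q_N(X,F,F')\to0\qquad(N\to\infty).
$$

Choose $R$ with $\Pr(A_0>R)\le0.01$, and put $\gamma=0.01/(R+1)^2$. Then choose $N>R$ with $\mathbb E\,q_N<\gamma^2/200$. For $M\ge N$, let

$$
u_M(\varphi\mid x)=\Pr(F=\varphi\mid X_{(-M,M]}=x),
$$

$$
Q_M(x)=\sum_{\varphi,\varphi'}u_M(\varphi\mid x)\,u_M(\varphi'\mid x)\,q_N(x,\varphi,\varphi').
$$

Martingale convergence gives $\mathbb E\,Q_M\to\mathbb E\,q_N$. Fix $M$ with $\mathbb E\,Q_M\le\gamma^2/200$.

Call a frame $(a,b)$ *wide* if $a\le R$ and $b\ge N-1-R$. There are at most $(R+1)^2$ wide frames, however large $N$ is. Let $G$ be the set where

$$
\varphi\text{ is wide},\qquad u_M(\varphi\mid x)\ge\gamma,\qquad Q_M(x)\le\gamma^2/2.
$$

The first condition fails with probability at most $0.02$. The first holds and the second fails with probability at most $(R+1)^2\gamma=0.01$. The third fails with probability at most $0.01$, by Markov's inequality.

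If $(x,\varphi),(x,\varphi')\in G$, then $\gamma^2q_N(x,\varphi,\varphi')\le Q_M(x)\le\gamma^2/2$. So $q_N\le1/2$, which gives both claims. ∎

Fix $N$, $M$, and $G$. Call a time $t$ *good* if $X_{(t-M,t+M]}$ and the frame of $[t,t+N)$, translated to the origin, lie in $G$. Let $\Lambda^*(n)$ be the probability that fewer than $2n/3$ times in $[0,n)$ are good.

**Proposition 4.** $\Lambda^*(n)\le\Lambda(n)+Ce^{-cn}$.

**Proof.** Let $H_i$ count the good times in $[T_i,T_{i+1})$. For $i>M$ it is a fixed function of cycles $i-M,\dots,i+M$. These variables therefore form a stationary $2M$-dependent sequence. By the renewal-reward formula, $s\,\mathbb EH_i$ is the probability that a given time is good. Choose $h$ with $s\,\mathbb E\min(H_i,h)\ge0.95$.

Let $k=\lceil3sn/4\rceil$. Except with probability $\Lambda(n)$, we have $T_k<n$. The number of good times is then at least $\sum_{M<i<k}\min(H_i,h)$. For large $n$ this sum has mean at least $0.7n$. Split it into $2M+1$ sums of independent bounded variables. Hoeffding's inequality shows that it falls below $2n/3$ with probability at most $Ce^{-cn}$. ∎

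Consequently, under any coupling of two copies, any interval of $n$ times satisfies

$$
\Pr\big(\text{fewer than }n/3\text{ of its times are good for both}\big)\le2\Lambda^*(n).\tag{6}
$$

### D. Forgetting the residual word

The first stage bounds what an old residual word adds to the complete observed past. Let

$$
\delta(m):=\beta(Y_0;X_{>m}\mid X_{\le m}).
$$

**Proposition 5.** *For $n\ge1$ and $m\ge n+M$,*

$$
\delta(m)\le2\Lambda^*(n)+N2^{-n/(3N)}.
$$

**Proof.** Fix $L\ge1$ and put $W=(X_{\le m},A_{-L})$. By Eq. (3),

$$
\delta(m)\le\beta(A_{-L};X_{>m}\mid X_{\le m})+\beta(Y_0;X_{>m}\mid W).\tag{7}
$$

By symmetry and stationarity, the first term equals

$$
\mathbb E\,\big\|\Pr(A_0\in\cdot\mid X)-\Pr(A_0\in\cdot\mid X_{\le m+L})\big\|.
$$

Since $A_0$ is countably valued, this tends to zero as $L\to\infty$, by martingale convergence and Scheffé's lemma. This step is an instance of the merging of opinions [15].

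For the second term, take replicas over $W$, and let $T$ be their first common nonnegative cut. Fix $0\le t\le m$. On $\{t\in S\}$, the variable $W$ consists of a function of $\mathsf L_t$ and a function of $\mathsf R_t$. Hence, given $W$ and $t\in S\cap S'$, the variables $\mathsf L_t,\mathsf R_t,\mathsf L_t',\mathsf R_t'$ are independent, and $\mathsf R_t,\mathsf R_t'$ have the same law.

The left parts determine $Y_0$ and whether $T=t$. Exchanging the right parts thus shows that $(Y_0,W,X_{>m})$ and $(Y_0,W,X'_{>m})$ have the same law on $\{T=t\}$. By Eq. (2),

$$
\beta(Y_0;X_{>m}\mid W)\le\Pr(T>m).
$$

On $\{A_{-L}<L\}$, the replicas share a negative cut. Proposition 1, translated to time $t$, then gives $Y_t\sim Y_t'$ at every $t\in[0,n)$ that is good for both. If there are at least $n/3$ such times, some residue class modulo $N$ contains at least $n/(3N)$ of them.

Fix a residue class. Its blocks $[t,t+N)$, for $0\le t<n$, are disjoint. On $\{A_{-L}<L\}$, condition on $W$ and on both replicas' frames in these blocks. This determines which times in the class are good, and leaves the fillings independent. By Proposition 3, each block that is good for both contains a common cut with conditional probability at least $1/2$.

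Summing over the $N$ classes and using Eq. (6),

$$
\Pr(T>m)\le\Pr(A_0\ge L)+2\Lambda^*(n)+N2^{-n/(3N)}.
$$

Let $L\to\infty$ in Eq. (7). ∎

### E. Forgetting the past

The second stage compares two different pasts that end in the same window.

**Proof (Theorem 2).** Let $n=\lfloor\ell/3\rfloor$. We may assume $n\ge2M$. Take replicas over $X_{(0,\ell]}$ and set

$$
D=\big\|\epsilon[X_{\le\ell}]-\epsilon[X'_{\le\ell}]\big\|.
$$

Averaging over the second replica gives $\theta(\ell)\le\mathbb ED$.

Fix $t\in[M,M+n)$. Write $p=X_{\le t}$, $p'=X'_{\le t}$, and $w=X_{(t,\ell]}$. Define

$$
d_t=\int\big\|\epsilon[pw]-\epsilon[qw]\big\|\,K_{Y_t}(dq),
$$

and define $d_t'$ likewise from $p'$ and $Y_t'$.

By (R3), $\Pr(X_{>\ell}\in\cdot\mid X_{\le\ell},Y_t)$ is a function $\Phi(Y_t,w)$. Its mean distance from $\epsilon[pw]$ is $\delta(\ell-t)$. Also by (R3), if $q$ is drawn from $K_{Y_t}$, then $(q,Y_t,w)$ has the same law as $(p,Y_t,w)$. Passing through $\Phi(Y_t,w)$ gives

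$$
\mathbb E\,d_t=\mathbb E\,d_t'\le2\delta(\ell-t).
$$

For every past $q$,

$$
D\le\|\epsilon[pw]-\epsilon[qw]\|+\|\epsilon[qw]-\epsilon[p'w]\|.
$$

Integrating against $K_{Y_t}\wedge K_{Y_t'}$ yields

$$
\omega(Y_t,Y_t')\,D\le d_t+d_t'.
$$

The replicas share their observations on $(t-M,t+M]$. So if $t$ is good for both, Proposition 3 gives $D\le N(d_t+d_t')$. When at least $n/3$ times are good for both, it follows that

$$
D\le\frac{3N}{n}\sum_{t=M}^{M+n-1}(d_t+d_t').
$$

On the remaining event, use $D\le1$ and Eq. (6). Since $\ell-t\ge n+M$ throughout the sum,

$$
\theta(\ell)\le2\Lambda^*(n)+12N\sup_{m\ge n+M}\delta(m).
$$

Propositions 4 and 5 complete the proof. ∎

### F. Remarks on convergence

The function $\Lambda$ depends only on the cycle lengths. What the cycles emit affects only the constants in Theorem 2.

**Corollary 1.** *Every process with a set of cuts has $\theta(\ell)\to0$. If $\tau$ has an exponential moment, then $\theta(\ell)\le Ce^{-c\ell}$. If $\Pr(\tau>n)=O(n^{-1-\alpha})$ with $\alpha>0$, then $\theta(\ell)=O(\ell^{-\alpha})$.*

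**Proof.** With $k=\lceil3sn/4\rceil$ and independent cycle lengths $\tau_i$,

$$
\Lambda(n)\le\Pr(A_0\ge n/8)+\Pr(\tau_1+\dots+\tau_{k-1}\ge7n/8).
$$

The sum has mean at most $3n/4$, and $\Pr(A_0=i)=s\Pr(\tau>i)$. The first two claims follow from the law of large numbers and Chernoff's bound.

For the third we use the usual truncation argument [16]. The first term above is $O(n^{-\alpha})$. For fixed $\kappa>0$, so is the probability that some $\tau_i$ exceeds $\kappa n$. The variables $\min(\tau_i,\kappa n)$ have total variance $v=O(n^{2-\alpha'})$, where $\alpha'=\min(\alpha,1)/2$. By Bennett's inequality, their sum exceeds its mean by $n/8$ with probability at most

$$
\big(8ev/(\kappa n^2)\big)^{1/(8\kappa)}=O\big(n^{-\alpha'/(8\kappa)}\big).
$$

Take $\kappa\le\alpha'/(8\alpha)$. ∎

## V. Predictive states inherit the mixing rate of their source

Let $(Z_t)$ be a stationary Markov chain on a standard Borel space, with transition kernel $P$ and stationary law $\pi$. Its mixing rate is

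$$
b(n):=\beta(Z_0;Z_n)=\int\|P^n(z,\cdot)-\pi\|\,\pi(dz).
$$

Given $Z$, the observations are independent, and $X_t$ is drawn from a fixed emission kernel evaluated at $(Z_{t-1},Z_t)$.

**Theorem 3.** *Suppose $b(n)\to0$ and one of the following holds:*

1. *The emission kernel has a density with respect to a $\sigma$-finite measure $\lambda$. The density may vanish, and the condition is automatic for countable $\mathcal X$.*
2. *The emission kernel depends on $Z_t$ alone, and the law of $(Z_0,Z_1)$ is bounded below by a nonzero product measure.*

*Then $\theta(\ell)\to0$. If $b$ decays exponentially, so does $\theta$. If $b(n)=O(n^{-\alpha})$ with $\alpha>0$, then $\theta(\ell)=O(\ell^{-\alpha})$.*

Some condition is needed for continuous observations. The Gaussian example of Section II A has an independent hidden chain, yet $\theta\equiv1$.

The proof constructs cuts by adapting Orey's small-set argument and Nummelin's splitting [17, 18]. The cuts are allowed to depend on the observations as well as on the chain.

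**Proposition 6.** *Under the hypotheses of Theorem 3, there are a set of cuts $S$ and an integer $r$ such that, for $k>2r$,*

$$
\beta\big(S\cap(-\infty,0];\ S\cap[k,\infty)\big)\le b(k-2r).\tag{8}
$$

**Proof.** In case 2, let $\phi\in[0,1]$ be the density of the product measure with respect to the law of $(Z_0,Z_1)$. Put $t$ in $S$ with probability $\phi(Z_t,Z_{t+1})$, using independent coins. Given $t\in S$, the states $Z_t$ and $Z_{t+1}$ are independent, and hence so are $\mathsf L_t$ and $\mathsf R_t$. Take $r=1$.

In case 1, we may take $\lambda$ to be a probability measure. Choose $r$ with $b(r)<1/2$, and put

$$
U=(Z_{-r},X_{(-r,0]}),\qquad V=(X_{(0,r]},Z_r).
$$

Write $du$ and $dv$ for the corresponding products of $\pi$ and $\lambda^r$.

The law of $(Z_{-r},Z_0)$ has a component of mass greater than $1/2$ that is absolutely continuous with respect to $\pi\otimes\pi$. Given these two states, the intervening observations have a density. So the law of $(U,Z_0)$ is bounded below by a measure $g_-(u,z)\,du\,\pi(dz)$ of mass greater than $1/2$. Likewise we obtain $g_+(v,z)\,dv\,\pi(dz)$ for $(V,Z_0)$.

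Each of $\int g_-\,du$ and $\int g_+\,dv$ is at most $1$ almost everywhere, so each is positive on a set of $\pi$-measure greater than $1/2$. These sets intersect in positive measure. Since $U$ and $V$ are independent given $Z_0$, their joint law is bounded below by the nonzero measure

$$
\big\langle\min(g_-(u,\cdot),1),\ \min(g_+(v,\cdot),1)\big\rangle_{L^2(\pi)}\,du\,dv.
$$

The space $L^2(\pi)$ is separable. The pairs of vectors with positive inner product are therefore covered by countably many products of balls, on each of which the inner product has a positive lower bound. The preimage of one such product has positive $du\,dv$-measure. Hence the law of $(U,V)$ is bounded below by a nonzero product measure. Let $\phi(U,V)\in[0,1]$ be the density of that product with respect to the law of $(U,V)$.

Take independent fair bits $\xi_t$. *Mark* $t$ if $\xi_t=1$ and the preceding $2r$ bits are zero, so that marks are more than $2r$ apart. Using independent coins, put a marked time $t$ in $S$ with probability $\phi$, evaluated on the translate of $(U,V)$ to $t$.

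Condition on $0\in S$. Then $U$ and $V$ are independent. Given $(U,V)$, the systems before time $-r$ and after time $r$ are independent, with laws depending only on $Z_{-r}$ and $Z_r$, respectively. Negative cuts use only the first system and the bits and coins at negative times. Positive cuts use only the second system and those at positive times. So $\mathsf L_0$ and $\mathsf R_0$ are independent.

In both cases, membership of $t$ in $S$ uses the chain only within distance $r$ of $t$, and the bits only in $[t-2r,t]$. This gives Eq. (8). It follows that the frequency of cuts converges in mean square to $s>0$, so $S$ is almost surely nonempty. ∎

**Proof (Theorem 3).** Proposition 6 and Corollary 1 give $\theta(\ell)\to0$.

Suppose $b$ decays exponentially. We use the argument of Kendall's renewal theorem [19]. By Eq. (8), $u_k=\Pr(k\in S\mid0\in S)$ tends to $s$ exponentially fast. So $\Psi(z)=(1-z)\sum_{k\ge0}u_kz^k$ extends analytically beyond the unit disk, with $\Psi(1)=s$. The renewal equation gives

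$$
\mathbb Ez^\tau=1-\frac{1-z}{\Psi(z)},
$$

which is analytic at $z=1$. A power series with nonnegative coefficients is singular at its radius of convergence, by Pringsheim's theorem. So that radius exceeds $1$, and Corollary 1 applies.

Suppose instead that $b(n)=O(n^{-\alpha})$. Put $\alpha'=\min(\alpha,1)/2$ and fix an integer $J\ge\alpha/\alpha'$. Take $16J$ consecutive intervals in $[0,n)$, each of length $j=\lfloor n/(16J)\rfloor$. Call an interval *thin* if it has fewer than $7sj/8$ cuts. By Eq. (8), its number of cuts has variance $O(j^{2-\alpha'})$, so it is thin with probability $O(n^{-\alpha'})$.

If fewer than $2J$ intervals are thin, there are at least $(7/8)^2s\cdot16Jj$ cuts, which exceeds $3sn/4$ for large $n$. Otherwise, some $J$ pairwise nonadjacent intervals are thin. For each of the boundedly many choices of these intervals, repeated use of Eq. (8) bounds the probability by

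$$
O(n^{-\alpha'J})+J\,b(j-2r)=O(n^{-\alpha}).
$$

Thus $\Lambda(n)=O(n^{-\alpha})$, and Theorem 2 applies. ∎

## VI. Examples

### A. Hidden Markov and generalized hidden Markov processes

The predictive states of a finite HMM are mixtures of finitely many future laws. For a GHMM with word probabilities $\boldsymbol\pi\mathbf T^{(x_1)}\cdots\mathbf T^{(x_\ell)}\boldsymbol\phi$, conditioning on a finite past changes only the initial vector. These predictions span a finite-dimensional space, which also contains their limits.

Theorem 1 therefore applies to every stationary model of either kind, answering the question of Ref. [4]. On a finite alphabet, Eq. (1) shows that the entropy estimates also converge exponentially. This removes the path-mergeability assumption of Ref. [7].

The constants cannot depend on the hidden mixing rate alone. Let $Z_t$ be independent bits with mean $q\ne1/2$, and let $X_t=Z_t+Z_{t-1}\bmod2$. The past and the future each determine $Z_0$. For fixed $\ell$, the window's information about $Z_0$ vanishes as $q\to1/2$, so $\theta(\ell)\to1/2$.

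### B. Noisy dynamical systems

A noisy map of a compact region with bounded transition density satisfies Doeblin's condition. If it is ergodic and aperiodic, it mixes exponentially [20, Ch. V]. By Theorem 3, the symbolic dynamics of *every* finite measurable partition then has exponentially convergent predictive states and entropy estimates. Crutchfield and Packard studied this entropy convergence numerically [21].

The same conclusion holds for any finite-valued function of a sliding window of independent, identically distributed variables.

A regularly sampled elliptic diffusion on a closed connected manifold, with smooth coefficients, has a transition density bounded below. Case 2 of Theorem 3 then gives exponential convergence for every measurable observable, with no measurement noise.

### C. Renewal and hidden semi-Markov processes

Consider finitely many hidden modes visited according to an irreducible Markov chain. Each visit independently emits a random word, whose law depends on the mode and whose length has tail $O(n^{-1-\alpha})$.

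The starts of visits to a fixed mode are cuts. The number $K$ of visits in a cycle has an exponential tail, and $\Pr(\tau>n\mid K)\le CK(K/n)^{1+\alpha}$. Corollary 1 gives $\theta(\ell)=O(\ell^{-\alpha})$, whatever the emitted words are.

**Proposition 7.** *Let $X$ be the indicator sequence of a stationary renewal process with $\Pr(\tau>n)\sim c\,n^{-1-\alpha}$, where $\alpha>0$. Then $\theta(\ell)$ is of exact order $\ell^{-\alpha}$.*

**Proof.** The upper bound is Corollary 1. For the lower bound, the probability $\rho(n)$ of $n$ consecutive zeros satisfies $\rho(n)\sim c'n^{-\alpha}$. Evaluate the two laws in Eq. (2) on the event that the window and the $\ell$ symbols on each side are all zero. This gives

$$
\theta(\ell)\ge\rho(3\ell)-\frac{\rho(2\ell)^2}{\rho(\ell)}\sim c'\big(3^{-\alpha}-4^{-\alpha}\big)\ell^{-\alpha}.\qquad∎$$

For an aperiodic renewal process of this kind, the time since the last renewal is a hidden Markov state with mixing rate $O(n^{-\alpha})$, by the standard renewal estimates [22]. So the exponent in Theorem 3 is also sharp.

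### D. Rapidly mixing processes with slow convergence

One might hope to state Theorem 3 using only the mixing rate of $X$. No such statement holds.

**Theorem 4.** *For any positive sequence $a(n)$ and any sequence $d(\ell)\to0$, there is a stationary process on four symbols such that $\beta(X_{\le0};X_{>n})\le a(n)$ for all large $n$, while $\theta(\ell)\ge d(\ell)$ for infinitely many $\ell$.*

Berbee and Bradley [23] constructed rapidly mixing processes with no Harris-chain representation. Our construction instead targets the conditioning error. It uses rare, long parity checks. Hiding a short gap destroys such a check, while observing a long window leaves it intact.

**Proof (Construction).** We may assume $a$ is decreasing. Let $X_t=(\xi_t,\zeta_t)\in\mathbb F_2^2$, with $\xi$ independent fair bits.

For each level $j\ge1$ we choose a length $L_j$, a pattern $c_j\in\mathbb F_2^{L_j}$, and a code $\mathcal C_j\subseteq\mathbb F_2^{L_j}$ whose occurrences cannot overlap. Wherever $\xi$ spells a word of $\mathcal C_j$ on an interval, place $c_j$ on that interval and call the resulting vector a *check*.

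Given $\xi$, let $\zeta$ be uniform on the compact group of sequences orthogonal to all checks. A finitely supported linear form in $\zeta$ then vanishes if it is a finite sum of checks, and is a fair bit otherwise. Let $p_j=L_j|\mathcal C_j|2^{-L_j}$ be the probability that a level-$j$ interval covers a given site.

We use standard nonoverlapping codes [24]. For large $L$, put $r=\lceil\log_2L\rceil+1$ and take the length-$L$ words $0^r1u1$ in which $u$ has no run of $r$ zeros. Their occurrences cannot overlap, and they cover a given site with probability at least $1/32$. Subcodes give smaller probabilities in steps of $L2^{-L}$.

Start with $p_0=h_0=1$. Suppose the levels $i<j$ have been chosen, with $L_i\ge100^i$. On a window of length $k$, a sum of their checks is specified by the left endpoints it uses. There is at most one level-$i$ endpoint in any $L_i$ consecutive sites. So the number of words that can occur on the window, over all $\xi$, is at most

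$$
\prod_{i<j}(L_i+1)^{k/L_i+2}=O(2^{k/2}).
$$

Choose a word $v_j$, of length $k_j$, that never occurs in such a sum. Set

$$
h_j=h_{j-1}+2k_j,\qquad\bar p_j=\min\{p_{j-1}/32,\ a(2h_j)/12\}.
$$

Then choose $L_j$ divisible by $4$ and larger than $100^j$, $8h_j$, and all earlier lengths. Take it large enough that $d(L_j/4)\le\bar p_j/128$ and that some code has $\bar p_j/2\le p_j\le\bar p_j$. Let $c_j$ repeat $v_j$ periodically.

Two facts follow.

**(a)** The probability that an interval of level greater than $j$ meets a given interval of length at most $L_j$ is at most $2\sum_{i>j}p_i\le4p_{j+1}$.

**(b)** Suppose a sum of checks uses a level-$j$ check, and $J$ is a subinterval of that check's interval of length $2k_j$. If the sum uses no higher-level check whose interval meets $J$, then it does not vanish on $J$. Otherwise its lower-level terms would spell $v_j$.

**Proof (Mixing).** Suppose no interval of level greater than $j$ meets $(-h_j,h_j]$. Consider a sum of checks that vanishes there. By (b), it uses no level-$j$ interval meeting $(-h_{j-1},h_{j-1}]$. Repeating this argument down through the levels, it uses no interval meeting $\{0,1\}$.

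For such $\xi$, deleting the checks whose intervals contain both $0$ and $1$ therefore leaves the law of $\zeta$ outside $(-h_j,h_j]$ unchanged. In the process with those checks deleted, the halves $t\le0$ and $t\ge1$ are independent.

By (a), the law of $(X_{\le-h_j},X_{>h_j})$ is within $4p_{j+1}$ of a product law, and so within $12p_{j+1}$ of the product of its own marginals. For $2h_j\le n<2h_{j+1}$, this gives

$$
\beta(X_{\le0};X_{>n})\le12p_{j+1}\le a(2h_{j+1})\le a(n).
$$

**Proof (Slow convergence).** Put $\ell=L_j/4$. Consider the event that a level-$j$ interval contains $(-\ell,2\ell]$ and no higher-level interval meets $(-\ell,2\ell]$. By (a), its probability is at least $p_j/4-4p_{j+1}\ge p_j/8$.

On this event, split the level-$j$ check as $c=c^-+c^0+c^+$, according to whether a site lies before, in, or after $(0,\ell]$. No sum of checks agrees with $c^-$ outside $(0,\ell]$. If such a sum used $c$, it would violate (b) on $(\ell,2\ell]$. If it did not, adding $c$ would violate (b) on $(-\ell,0]$.

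Hence $c^-\cdot\zeta$ is a fair bit given $\xi$ and $\zeta_{(0,\ell]}$. It is determined by the past, and also by the future and the window, since $c\cdot\zeta=0$. Therefore

$$
\beta\big(X_{\le0};X_{>\ell}\mid\xi,\ \zeta_{(0,\ell]}\big)\ge p_j/16.
$$

Two applications of Eq. (4) bound the left side by $4\theta(\ell)$. Thus $\theta(\ell)\ge p_j/64\ge d(\ell)$. ∎

## VII. Concluding remarks

The process classes examined separately in Ref. [4] are covered by two principles. Finite predictive dimension forces exponential convergence. Hidden regeneration bounds the conditioning error by a large deviation of the regeneration times. Both hold in total variation, on arbitrary alphabets, and without the observer ever synchronizing to the source.

Several questions remain. Our constants come from limiting arguments, and it would be useful to compute them from a model. We also do not know whether every finitely dependent process on a finite alphabet has exponentially convergent predictive states. Theorem 3 proves this for sliding-window functions of independent variables, while Theorem 4 shows that arbitrarily fast mixing is not enough.
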